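# Superior quantum accuracy for almost every process with fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum models can reproduce certain time series more accurately than classical models with the same memory dimension. The proven examples are small or specially constructed, which leaves open whether the advantage is typical and how it scales. We settle both questions for stationary processes whose dependence on the past fades exponentially. For almost every such process, we determine the exact power law relating memory dimension to Kullback–Leibler distortion for four kinds of model. If the best classical predictive model has distortion $\Delta$, the best unitary quantum model of the same dimension has distortion $\Delta^{2+o(1)}$. Unrestricted hidden Markov models attain that exponent too. Quantum models that may discard information to an environment attain a strictly larger one, up to $\Delta^{4+o(1)}$, and so outperform every classical model. Models with these exponents can be learned from a single classical trajectory.

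## Introduction

A model of a time series carries a summary of the past from one moment to the next. For most processes no finite summary is exact, because arbitrarily old observations retain some influence on the future [1,2]. A finite memory therefore makes errors, and the value of a kind of memory lies in how quickly these errors fall as it grows.

Quantum memory lowers the entropy needed for exact simulation [3]. For particular processes and distributions it also lowers the dimension, sometimes by an unbounded amount [4–8]. Yang *et al.* [9] turned to accuracy at fixed dimension. They trained small quantum models on three families of processes and showed that these beat every classical predictive model of the same size. Later numerical work found gains over trained hidden Markov models [10,11]. There are also general compression guarantees, which bound a fidelity error by the discarded Schmidt weight, or by the memory entropy divided by $\log d$ in dimension $d$ [12,13]. None of these results determines the optimal trade-off between memory and accuracy, or shows an advantage for a process that was not selected to have one.

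This paper addresses the resulting question: *how much more accurate is a quantum model of a typical process?* We answer it for processes with exponentially fading memory. We construct models for every such process and prove matching lower bounds for almost every one. The answer consists of four exponents, each fixed by the rate at which memory fades and by the Rényi entropies of the process.

## Results

**Models and distortion –** Let $\mathcal X\supseteq\{0,1\}$ be a finite alphabet. Logarithms are natural. A *model* of dimension $d$ consists of a density matrix $\rho$ on $\mathbb C^d$ and completely positive maps $\Phi_x$, $x\in\mathcal X$, whose sum preserves the trace. It emits the word $u=x_1\cdots x_n$ with probability
$$\hat P(u)=\operatorname{Tr}\Phi_u(\rho),\qquad \Phi_u=\Phi_{x_n}\circ\cdots\circ\Phi_{x_1}.$$
We compare four kinds of model.

- An *open* quantum model has no further restriction [14].
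- A *unitary* quantum model has one Kraus operator per symbol. These are the quantum models of Ref. [9].
- A *hidden Markov model* (HMM) has a probability vector in place of $\rho$ and nonnegative matrices in place of the $\Phi_x$. It is the most general classical model.
- A classical *predictive*, or unifilar, model is an HMM whose next state is determined by its current state and output. These are the classical models of Ref. [9].

The *distortion* of a model relative to a stationary process $P$ is
$$D(P,\hat P)=\liminf_{n\to\infty}\frac1n\sum_{|u|=n}P(u)\log\frac{P(u)}{\hat P(u)}.$$
Ref. [9] lets the initial state be an encoding of the past. That cannot lower the optimal distortion, since every state is dominated by $d$ times the maximally mixed state. The predictive and unitary models constructed below also admit such encodings.

Let $d_{\rm pred}(\epsilon)$, $d_{\rm hmm}(\epsilon)$, $d_{\rm unit}(\epsilon)$ and $d_{\rm open}(\epsilon)$ be the least dimensions at which each kind of model achieves distortion at most $\epsilon$.

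**Processes with fading memory –** Fix $\kappa>0$ and put $\theta=e^{-\kappa}$. The class $\mathcal G_\kappa$ consists of the stationary processes whose next-symbol probabilities $g(x|\overleftarrow x)$ are positive and satisfy, for some $C$,
$$|\log g(x|\overleftarrow x)-\log g(x|\overleftarrow x')|\le C\theta^k \tag{1}$$
whenever the two pasts share their last $k\ge0$ symbols. Each such $g$ determines a unique stationary process. As $\kappa$ varies, these are the Gibbs measures of Hölder potentials [15]. They include classical spin chains with exponentially decaying interactions and all HMMs with strictly positive transition matrices.

To define typicality, start from any member of $\mathcal G_\kappa$ and any $\sigma>0$. Draw an independent fair sign $\xi_u$ for each word $u$. Multiply $g(1|\overleftarrow x)$ by
$$\exp\Big(\sum_{k\ge1}\delta_k\,\xi_{x_{-k}\cdots x_{-1}}\Big),\qquad \delta_k=\sigma\theta^k/k, \tag{2}$$
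and renormalize. The perturbed process is again in $\mathcal G_\kappa$. A property holds for *almost every* process in $\mathcal G_\kappa$ if, for every starting process and every $\sigma$, the perturbed process has it with probability one. This follows the idea of prevalence, the usual substitute for Lebesgue measure in a function space [16].

For $0\le s<1$, the Rényi entropy rate of $P$ is
$$h_s=\lim_{\ell\to\infty}\frac{1}{(1-s)\ell}\log\sum_{|u|=\ell}P(u)^s .$$
It is positive, continuous and non-increasing in $s$, with $h_0=\log|\mathcal X|$. Define $\alpha>0$ and $\beta\ge0$ by
$$h_{\alpha/(1+\alpha)}=2\kappa\alpha,\qquad h_{\beta/(1+\beta)}=2\kappa(1+\beta), \tag{3}$$
except that $\beta=0$ when $2\kappa\ge\log|\mathcal X|$. Monotonicity shows that both numbers are well defined and that $\beta<\alpha$.

**Typical quantum advantage –** The main result gives the memory cost of accuracy for all four kinds of model.

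**Theorem 1.** *For almost every $P\in\mathcal G_\kappa$, as $\epsilon\to0$,*
$$\begin{aligned}
d_{\rm pred}(\epsilon)&=\epsilon^{-\alpha+o(1)}, & d_{\rm unit}(\epsilon)&=\epsilon^{-\alpha/2+o(1)},\\
d_{\rm hmm}(\epsilon)&=\epsilon^{-\alpha/2+o(1)}, & d_{\rm open}(\epsilon)&=\epsilon^{-\max\{\alpha/4,\;\beta/2\}+o(1)}.
\end{aligned} \tag{4}$$
*For every $P\in\mathcal G_\kappa$, the same expressions are upper bounds.*

Equivalently, the optimal distortions at dimension $d$ decay with exponent $1/\alpha$ for predictive models, $2/\alpha$ for HMMs and unitary models, and $\min\{4/\alpha,2/\beta\}$ for open models. Three conclusions follow for almost every process.

First, in the comparison made in Ref. [9], quantum memory squares the error. One qubit does the work of two bits.

Second, unitary models tie with unrestricted HMMs in the exponent. Their distinction is that they achieve it with a memory state determined by the observed past.

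Third, open quantum models beat every classical model by a power of $d$, because $\beta<\alpha$. When $\beta\le\alpha/2$, one qubit does the work of two bits of an HMM, or four bits of a predictive model. This is always the case if $2\kappa\ge\log|\mathcal X|$.

As an example, apply the perturbation (2) to a fair coin. As $\sigma\to0$ we have $h_s\to\log2$, and the optimal distortions approach the following power laws.

| $\theta$ | predictive | HMM | unitary | open |
|---|---|---|---|---|
| $1/2$ | $d^{-2}$ | $d^{-4}$ | $d^{-4}$ | $d^{-8}$ |
| $2^{-1/4}$ | $d^{-1/2}$ | $d^{-1}$ | $d^{-1}$ | $d^{-2}$ |
| $2^{-1/8}$ | $d^{-1/4}$ | $d^{-1/2}$ | $d^{-1/2}$ | $d^{-2/3}$ |

**Learning from data –** The models can be built without knowing the process.

**Theorem 2.** *Let $P\in\mathcal G_\kappa$ and $\gamma>1+\alpha$. Run the algorithm of Box 1 on one trajectory of length $L=\lceil\epsilon^{-\gamma}\rceil$. With probability tending to one as $\epsilon\to0$, it returns models of all four kinds with distortion at most $\epsilon^{1-o(1)}$ and dimensions at most those in Eq. (4).*

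The advantage of Theorem 1 thus holds even when the quantum model is learned from data and its classical competitor is optimized with full knowledge of $P$.

> **Box 1: Learning models with optimal exponents**
>
> **Inputs:** the decay rate $\kappa$, a target $\epsilon$, and a trajectory.
>
> **Outputs:** a predictive, a hidden Markov, a unitary and an open model.
>
> **Algorithm:**
> 1. Group words into classes by length and by the frequencies of their pieces. Keep the classes that can contribute at least $\epsilon$ to the distortion (Appendix B).
> 2. Fit a predictive model $\tilde g$ on the kept words (Appendix B).
> 3. Expand $\tilde g$ about a short-range Markov chain into non-overlapping corrections, and delete those on discarded words. For the unitary model, expand $\sqrt{\tilde g}$ (Appendix C).
> 4. Store the table of corrections for each class in compressed form, and join the tables into one machine (Appendix D).
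> 5. Restore the completeness relation (Appendix D).

## Discussion

Among processes with fading memory, a quantum advantage in accuracy is the typical case, and it grows polynomially with the memory dimension. It requires no symmetry or other special structure in the data.

The result also bears on the choice of ansatz. For almost every process, a model with $R$ Kraus operators per symbol and distortion $\epsilon$ must satisfy
$$Rd^2\ge\epsilon^{-\alpha+o(1)} \tag{5}$$
(Appendix E). A polynomial advantage over all HMMs therefore needs both a coherent memory and an environment of polynomially growing dimension. That environment is discarded at each step and carries nothing forward in time.

The theorems are asymptotic and assume noiseless operations. The constructions carry overheads $\exp[O(\sqrt{\log(1/\epsilon)}\,\log\log(1/\epsilon))]$, so they do not predict performance on a few qubits. Theorem 2 bounds the amount of data; we do not analyse running time or gradient descent. Exceptional processes, such as finite HMMs, can be far cheaper than Eq. (4). Processes with forbidden words, including the uniform renewal processes of Ref. [9], lie outside $\mathcal G_\kappa$. It would be valuable to find the corresponding exponents for such processes and for noisy memories.

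## Methods

**Which words matter –** A word $u$ modifies the next-symbol probabilities by about $\theta^{|u|}$, so ignoring it costs about $P(u)\theta^{2|u|}$. Distortion $\epsilon$ requires keeping about $\epsilon^{-\alpha}$ words. A predictive model spends one state on each. This is a context-tree model [17], and the equation for $\alpha$ is of the type familiar from quantization dimensions [18]. Marzen and Crutchfield obtained related upper bounds for predictive features [2].

**Removing overlaps –** A generator need not track all these words at once. We rewrite the process as a short-range Markov chain with corrections on disjoint intervals, so that only one correction is active at a time. This cluster expansion is related to the regenerative representations of Refs. [19,20]. Here it must preserve the decay rate $\theta$, and its truncation must cost only a second-order error.

**Storing a table –** A table indexed by $N$ words can be evaluated with memory about $\sqrt N$ by storing the first half of the word and guessing the second. This device is standard for nondeterministic automata and tensor trains [21,22].

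An open quantum model can do better. It encodes each half in a vector from one of several mutually unbiased bases [23], and holds the table in the Choi matrix of a single map. We show that any table of corrections of relative size $\delta$ then fits in dimension about $\max\{N^{1/4},\delta\sqrt N\}$. The first term reflects the number of entries in a Choi matrix, and the second its positivity. They produce the exponents $\alpha/4$ and $\beta/2$. The final normalization adapts the gauge transformation of Ref. [9].

**Lower bounds –** An accurate model must reproduce most of the signs in Eq. (2) on the words that matter. Warren's theorem [25] limits the number of sign patterns available to a model with a given number of parameters. To obtain $\beta$, we first replace the Kraus operators by about $\delta^{-2}$ random combinations of them, with a variance estimate like that used for tensor-train random projections [26].

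## Appendix A: Basic estimates

Positive constants $c,C$ may change from line to line. They may depend on $P$, $\kappa$, $\gamma$ and $\sigma$, but not on $\epsilon$. We write $X\asymp Y$ for $cY\le X\le CY$. Throughout, $\epsilon$ is sufficiently small.

Summing Eq. (1) along a word $v$ gives
$$P(v|\overleftarrow x)\le e^{C\theta^k}P(v|\overleftarrow x') \tag{A1}$$
when the pasts share their last $k$ symbols. Hence
$$P(v|\overleftarrow x)\asymp P(v),\qquad P(uv)\asymp P(u)P(v),\qquad P(u)\ge e^{-C|u|}.$$
By sub- and supermultiplicativity, $\sum_{|u|=\ell}P(u)^s\asymp e^{(1-s)h_s\ell}$. Put $s_\alpha=\alpha/(1+\alpha)$ and $s_\beta=\beta/(1+\beta)$. Then Eq. (3) reads
$$\sum_{|u|=\ell}\big(P(u)\theta^{2\ell}\big)^{s_\alpha}\asymp1,\qquad \theta^{2\ell}\sum_{|u|=\ell}P(u)^{s_\beta}\asymp1 . \tag{A2}$$
When $\beta=0$, only the upper bound in the second relation is asserted.

**Lemma 1.** *Let $f:\mathcal X^m\to\mathbb R$ satisfy $2m\|f\|_\infty\le1$, and let $f_t$ be its value on the window of the process ending at time $t$. Then*
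$$\log\mathbb E\exp\sum_{t=1}^n f_t\le n\big(\mathbb Ef+2m\,\mathbb Ef^2+Ce^{-cm}\big).$$

*Proof.* We first recall the standard mixing estimate. Run the process from two pasts, coupling each pair of outputs maximally. After $k$ consecutive agreements, the next outputs differ with probability at most $\min\{1-c,C\theta^k\}$. Thus the waiting time $T$ until the next disagreement satisfies
$$\Pr(T<\infty)\le1-c,\qquad \Pr(T=k)\le C\theta^k,$$
uniformly in the histories. For a small $c'>0$, the expectation $\mathbb E[e^{c'T};T<\infty]$ is then uniformly below one. Summing over the number of disagreements shows that the time of the last disagreement has an exponential tail.

So after $m$ steps the two histories share their last $\lfloor m/2\rfloor$ symbols, except with probability $Ce^{-cm}$. Apply Eq. (A1) and average over the second past. It follows that, given any past, a word $v$ appears after a gap of $m$ symbols with probability at most $(1+Ce^{-cm})P(v)$.

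Now split $\sum_t f_t$ into sums $\Sigma_j$ over residues modulo $2m$. Hölder's inequality bounds the left side of the lemma by $(2m)^{-1}\sum_j\log\mathbb Ee^{2m\Sigma_j}$. The windows in one residue class are separated by gaps of $m$ symbols. Each therefore contributes to $\log\mathbb Ee^{2m\Sigma_j}$ at most
$$Ce^{-cm}+\log\mathbb Ee^{2mf}\le Ce^{-cm}+2m\,\mathbb Ef+4m^2\,\mathbb Ef^2,$$
where we used $e^y\le1+y+y^2$ for $|y|\le1$. ∎

## Appendix B: Selecting words and fitting a predictive model

Set
$$K=\Big\lceil\frac{\log(1/\epsilon)}{2\kappa}\Big\rceil,\qquad B=\lceil\sqrt K\rceil .$$
Write $X\lesssim Y$ for $X\le K^{CB}Y$. Note that $K^{CB}=\epsilon^{-o(1)}$ and $\theta^{2K}\asymp\epsilon$.

For $|u|\le K+1$, let $\tilde P(u)$ be the fraction of the first $L-K$ positions of the trajectory at which an occurrence of $u$ starts. Fix $\gamma'$ with $1+\alpha<\gamma'<\gamma$. With probability tending to one, all these words satisfy
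$$P(u)\theta^{2|u|}\ge\epsilon^{\gamma'}\quad\Longrightarrow\quad\Big|\frac{\tilde P(u)}{P(u)}-1\Big|\le\frac{\theta^{|u|}}2 . \tag{B1}$$
To see this, choose $m=\lceil CK\rceil>K$ so large that $Le^{-cm}\le1$. Apply Lemma 1 to $\pm\theta^{|u|}/(8m)$ times the indicator that the window starts with $u$. Markov's inequality bounds the failure probability for $u$ by
$$C\exp\big[-(L-K)P(u)\theta^{2|u|}/(32m)\big]\le C\exp\big[-c\,\epsilon^{\gamma'-\gamma}/K\big].$$
There are only $e^{CK}$ words, so a union bound applies. We assume Eq. (B1) until the end of Appendix D.

Cut each word of length $1\le\ell\le K$ into consecutive *pieces* of length $B$, the last possibly shorter. There are at most $B$ pieces. Give a piece $v$ the label $\lfloor-\log\tilde P(v)\rfloor$. A *class* consists of all words with a given length and sequence of labels. Each class is a Cartesian product of sets of pieces.

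Eq. (B1) applies to every piece. Hence there are at most $K(CB)^B\lesssim1$ classes. For a class $\mathcal T$, write $\ell$ for its word length, $N=|\mathcal T|$, and $p=\exp(-\text{sum of labels})$. Then $p\lesssim P(u)\lesssim p$ on $\mathcal T$. We *keep* the class if
$$Np\,\theta^{2\ell}\ge\epsilon .$$
Let $\mathcal S$ be the union of the kept classes.

**Lemma 2.** *The set $\mathcal S$ contains every nonempty word of length at most $cK$, and*
$$\sum_{u\notin\mathcal S,\ |u|\ge1}P(u)\,\theta^{2|u|}e^{6|u|/K}\lesssim\epsilon . \tag{B2}$$
*Every kept class satisfies*
$$N\lesssim\epsilon^{-\alpha},\qquad N\theta^{2\ell}\lesssim\epsilon^{-\beta}. \tag{B3}$$

*Proof.* Every class has $p\theta^{2\ell}\ge e^{-C\ell}$, which gives the first claim. Each discarded class contributes $\lesssim\epsilon$ to Eq. (B2). The words longer than $K$ contribute $\sum_{\ell>K}\theta^{2\ell}e^{6\ell/K}\le C\epsilon$.

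By Eq. (A2), $N(p\theta^{2\ell})^{s_\alpha}\lesssim1$ and $N\theta^{2\ell}p^{s_\beta}\lesssim1$. Substituting $p\ge\epsilon/(N\theta^{2\ell})$ gives Eq. (B3). ∎

Let $\bar{\mathcal S}$ consist of all contiguous subwords of words in $\mathcal S$, including the empty word. For a past $\overleftarrow x$, let $v=v(\overleftarrow x)$ be its longest suffix in $\bar{\mathcal S}$, and set
$$\tilde g(x|\overleftarrow x)=\tilde P(vx)/\tilde P(v).$$

**Lemma 3.** *We have*
$$|\log(\tilde g/g)|\le C\theta^{|v|}\le Ce^{-cK},\qquad \mathbb E\,\theta^{2|v|}\lesssim\epsilon .$$
*The kernel $\tilde g$ satisfies Eq. (1) with a constant independent of $\epsilon$. It defines a predictive model of dimension $\lesssim\epsilon^{-\alpha}$ and distortion $\lesssim\epsilon$.*

*Proof.* A kept word has $P(u)\theta^{2|u|}\gtrsim\epsilon/N\gtrsim\epsilon^{1+\alpha}$, and passing to a subword only increases this quantity. So Eq. (B1) applies to $v$ and $vx$. The probability $P(x|v)$ is an average of $g$ over pasts ending in $v$, which gives the first inequality. The second follows from Lemma 2. The suffix of length $|v|+1$ is not in $\mathcal S$, so Eq. (B2) gives the bound on $\mathbb E\,\theta^{2|v|}$.

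Suppose two pasts share their last $k$ symbols. Since $\bar{\mathcal S}$ is closed under taking suffixes, either they have the same $v$ or both have $|v|\ge k$. In both cases Eq. (1) for $\tilde g$ follows.

Since $\bar{\mathcal S}$ is also closed under taking prefixes, $v(\overleftarrow xx)$ is the longest suffix of $vx$ in $\bar{\mathcal S}$. This defines a predictive model with $|\bar{\mathcal S}|\lesssim\epsilon^{-\alpha}$ states, which is synchronized to the past after $K$ steps. Bounding the one-step KL divergence by the $\chi^2$ divergence shows that its distortion is at most $C\,\mathbb E\,\theta^{2|v|}$. ∎

## Appendix C: Expansion into non-overlapping corrections

Fix $\mu\in\{1,\frac12\}$. The value $1$ will give the HMM and the open model, and $\frac12$ the unitary model. Extend a word $x_1\cdots x_n$ to the left by zeros, and put
$$g_k(t)=\tilde g(x_t\,|\,0^\infty x_{t-k}\cdots x_{t-1}).$$
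For $k\ge t-1$ this does not depend on $k$; call that value $g_\infty(t)$. Define
$$Z_n=\prod_{t=1}^n\big(g_\infty(t)/g_B(t)\big)^\mu,\qquad Z_0=1 .$$

**Lemma 4.** *There is a real function $w(u|b)$ of a word $u$ and a context $b\in\mathcal X^B$ with the following property. Let $w_\ell(t)$ be its value on $x_{t-\ell+1}\cdots x_t$ and the preceding $B$ symbols, with $w_\ell(t)=0$ if $\ell>t$. Then*
$$Z_t=Z_{t-1}+\sum_{\ell\ge2}w_\ell(t)Z_{t-\ell}, \tag{C1}$$
$$|w_\ell(t)|\le K^{-4}\theta^\ell e^{2\ell/K}. \tag{C2}$$

*Proof.* By telescoping,
$$\Big(\frac{g_\infty(t)}{g_B(t)}\Big)^\mu=1+\sum_{j=2}^te_j(t),\qquad e_j(t)=\frac{g_{B+j-1}(t)^\mu-g_{B+j-2}(t)^\mu}{g_B(t)^\mu}.$$
Lemma 3 gives $|e_j(t)|\le C\theta^{B+j}$. Associate $e_j(t)$ with the interval $[t-j+1,t]$. It depends only on the symbols in that interval and the $B$ symbols before it.

Expanding the product $Z_t$ gives a sum over families of intervals with distinct right endpoints. Each family splits into connected clusters of overlapping intervals. Let $w_\ell(t)$ be the total weight of the connected families with union $[t-\ell+1,t]$. The site $t$ is either uncovered or ends a cluster, which gives Eq. (C1).

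For the bound, write $|e_j(t)|\le(\theta e^{1/K})^j\nu_j$ with $\nu_j=C\theta^Be^{-j/K}$. For large $K$ we have $\theta e^{1/K}<1$ and $\sum_j\nu_j\le CK\theta^B\le K^{-4}$. In a cluster of length $\ell$, the interval lengths sum to at least $\ell$, and the last site is a right endpoint. Hence
$$|w_\ell(t)|\le(\theta e^{1/K})^\ell K^{-4}(1+K^{-4})^{\ell-1},$$
which implies Eq. (C2). ∎

The recursion is stable under changes of its coefficients.

**Lemma 5.** *Let $w,w'$ be any real arrays, indexed by $\ell\ge2$ and $t\in\mathbb Z$, that obey Eq. (C2) and vanish for sufficiently negative $t$. Let $Z,Z'$ solve Eq. (C1) and equal $1$ for sufficiently negative $t$. Then $Z,Z'$ are positive, and their increments $y_t=\log(Z_t/Z_{t-1})$ and $y'_t$ satisfy*
$$|y_t-y_t'|\le4\sup_{i\ge0}\theta^{i/2}\Delta_{t-i},\qquad \Delta_t=\sum_\ell e^{\ell/K}|w_\ell(t)-w'_\ell(t)| .$$

*Proof.* Dividing Eq. (C1) by $Z_{t-1}$ gives
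$$\frac{Z_t}{Z_{t-1}}=1+\sum_\ell w_\ell(t)\exp\Big(-\sum_{i=1}^{\ell-1}y_{t-i}\Big).$$
If all earlier increments have modulus at most $1/K$, the right side is within $CK^{-4}$ of $1$. By induction, $Z_t>0$ and $|y_t|\le1/K$ for all $t$. The same holds for $Z'$.

Subtract the two equations and use $\theta e^{3/K}\le\theta^{3/4}$. This gives
$$|y_t-y'_t|\le2\Delta_t+CK^{-4}\sum_{i\ge1}\theta^{3i/4}|y_{t-i}-y'_{t-i}| .$$
Let $M_t$ be the supremum in the statement, so that $M_{t-i}\le\theta^{-i/2}M_t$. If the claim holds before time $t$, the right side is at most $(2+CK^{-4})M_t\le4M_t$. ∎

Now set $\hat w(u|b)=w(u|b)$ for $u\in\mathcal S$ and $\hat w(u|b)=0$ otherwise. Let $\hat Z$ solve Eq. (C1) with $\hat w$ in place of $w$, and let $\hat y$ denote its increments. Define the positive, unnormalized weights
$$F_\mu(x_1\cdots x_n)=\hat Z_n^{1/\mu}\prod_{t=1}^ng_B(t).$$

Call a positive function $F$ on words *quasi-multiplicative* if $F(uv)/(F(u)F(v))$ lies between two positive numbers, which may depend on $F$. Such a function has a growth rate
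$$\Lambda=\lim_{n\to\infty}\frac1n\log\sum_{|u|=n}F(u),$$
and $e^{-\Lambda n}\sum_{|u|=n}F(u)$ stays between two positive numbers.

**Lemma 6.** *The function $F=F_\mu$ is quasi-multiplicative, and*
$$\Lambda+\limsup_{n\to\infty}\frac1n\sum_{|u|=n}P(u)\log\frac{P(u)}{F(u)}\lesssim\epsilon .$$

*Proof.* Align the ends of two words that share their last $k$ symbols. Each $\hat w_\ell(t)$ reads at most $2K$ symbols, so the two arrays agree at the last $k-2K$ times. By Lemma 5, the final increments $\hat y$ differ by at most $C\theta^{k/2-K}$. This is summable in $k$, and the final factors $g_B$ agree once $k>B$. Comparing $uv$ with $v$ symbol by symbol proves quasi-multiplicativity.

Next,
$$\log\frac{F(x_1\cdots x_n)}{P(x_1\cdots x_n|0^\infty)}=\sum_{t=1}^nf(x_1\cdots x_t),$$
where, writing $g(t)=g(x_t|0^\infty x_1\cdots x_{t-1})$,
$$f(x_1\cdots x_t)=\log\frac{g_B(t)}{g(t)}+\frac{\hat y_t}\mu=\log\frac{g_\infty(t)}{g(t)}+\frac{\hat y_t-y_t}\mu .$$
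Take $m=\lceil CK\rceil$ with $C$ large. The first expression shows that $f$ changes by at most $\epsilon$ when its argument is shortened to its last $m$ symbols. We may also assume that $e^{-cm}\le\epsilon$ in Lemma 1.

To bound $f$ on $\mathcal X^m$, use the second expression and apply Lemma 5 to $w$ and $\hat w$. Here
$$\Delta_t\le\sum_{\ell=2}^t\theta^\ell e^{3\ell/K}\,\mathbf 1[x_{t-\ell+1}\cdots x_t\notin\mathcal S].$$
This sum is at most $C$ times its first nonzero term. Lemma 2 therefore gives $\Delta_t\le Ce^{-cK}$ and $\mathbb E\Delta_t^2\lesssim\epsilon$. We also have $|\hat y_t-y_t|^2\le16\sum_i\theta^i\Delta_{t-i}^2$. Together with Lemma 3, these estimates give
$$\|f\|_\infty\le Ce^{-cK},\qquad\mathbb Ef^2\lesssim\epsilon\qquad\text{on }\mathcal X^m .$$

Now $\sum_{|u|=n}F(u)=\mathbb E[F/P]$ and $P(u|0^\infty)\asymp P(u)$. Lemma 1 yields
$$\Lambda\le\mathbb Ef+2m\,\mathbb Ef^2+C\epsilon .$$
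The limit superior in the statement is at most $-\mathbb Ef+\epsilon$. The first-order terms cancel, which proves the lemma. ∎

## Appendix D: Building the models

### 1. Storing one table

A *linear representation* of a function on $\mathcal X^\ell$ writes it as a product $M^{(\ell)}_{x_\ell}\cdots M^{(1)}_{x_1}$ of linear maps that starts and ends in dimension one. Its *width* is the largest intermediate dimension. The representation is *nonnegative* if all matrix entries are.

A *quantum representation* is a product of the same form made of completely positive maps. Its width is the largest intermediate Hilbert-space dimension. Nonnegative representations are a special case. No normalization is required at this stage.

**Lemma 7.** *Let $\mathcal T$ be a class of size $N$, and let $f$ be a real function that vanishes outside $\mathcal T$.*

*(a) The function $f$ has a linear representation of width $\lesssim\sqrt N$, which is nonnegative if $f\ge0$.*

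*(b) If $|f|\le\delta\le1$, then $\mathbf 1_{\mathcal T}+f$ has a quantum representation of width $\lesssim\max\{N^{1/4},\delta\sqrt N\}$.*

*Proof.* A classical buffer with $|\mathcal X|^B\lesssim1$ states lets us read whole pieces and assign weight zero to words outside $\mathcal T$. Each piece takes $\lesssim1$ values. Some boundary between pieces therefore splits $\mathcal T$ into a left and a right half, each with $\lesssim\sqrt N$ configurations.

(a) Store the left half $u_{\rm L}$. At the boundary, apply the matrix $f(u_{\rm L}u_{\rm R})$, which replaces $u_{\rm L}$ by a proposed right half $u_{\rm R}$. Then check the remaining symbols against $u_{\rm R}$.

(b) Put $J=\min\{N^{1/4},(K^B\delta)^{-1}\}$. If $J<1$, then $\sqrt N\lesssim\delta\sqrt N$, and part (a) applied to $\mathbf 1_{\mathcal T}+f$ suffices. So assume $J\ge1$.

*Indexing the words.* In each half, let the inner part be the longest run of pieces next to the boundary that has at most $J$ configurations. The remaining outer part has $\lesssim\sqrt N/J$ configurations. Since $J\le\sqrt N/J$, Bertrand's postulate supplies an odd prime
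$$q\lesssim\sqrt N/J\lesssim\max\{N^{1/4},\delta\sqrt N\}$$
that exceeds $J$ and exceeds twice the size of each outer part.

Number the four parts in mixed radix. A word becomes a tuple $(i,j,j',i')$, with outer indices $1\le i,i'<q/2$ and inner indices $0\le j,j'\le J-1$. Up to a constant offset, each index is a sum of contributions from individual pieces.

*Encoding the table.* With $\omega=e^{2\pi\mathrm i/q}$, define
$$|i,j\rangle=q^{-1/2}\sum_{y\in\mathbb Z_q}\omega^{iy+jy^2}|y\rangle,\qquad\Pi_{ij}=|i,j\rangle\langle i,j| .$$
For fixed $j$ these vectors form an orthonormal basis. By the quadratic Gauss sum, vectors with different $j$ have squared overlap $1/q$. Hence $G_{ij}=\Pi_{ij}-\Pi_{-i,j}$ satisfies
$$\operatorname{Tr}(G_{ij}\Pi_{kl})=\mathbf 1[i=k,\ j=l]\qquad(1\le i,k<q/2).$$
Set
$$H_{jj'}=\sum_{i,i'}f(i,j,j',i')\,G_{ij}\otimes G_{i'j'} .$$
This operator is diagonal in an orthonormal basis, with entries $\pm f$ or $0$. Thus $\|H_{jj'}\|\le\delta$.

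Attach an independent fair sign to each possible value of each inner piece. Let $\chi(j,j')$ be the product of the signs of a word's inner pieces, and put
$$H=\sum_{j,j'}\chi(j,j')H_{jj'} .$$
For the Schatten norm of order $K\ge2$, the inequality of Ball, Carlen and Lieb [24] gives
$$\tfrac12\big(\|X+Y\|_K^2+\|X-Y\|_K^2\big)\le\|X\|_K^2+(K-1)\|Y\|_K^2 .$$
By induction, $\mathbb E\|\sum_k\pm Y_k\|_K^2\le K\sum_k\|Y_k\|_K^2$ for independent fair signs. Apply this once for each of the at most $B$ inner pieces. Since $q\le e^{CK}$,
$$\mathbb E\|H\|^2\le K^B\sum_{j,j'}\|H_{jj'}\|_K^2\le K^BJ^2q^{4/K}\delta^2\le CK^{-B}<1 .$$
Fix signs for which $\|H\|\le1$. The maps
$$\Omega_\pm(\rho)=\operatorname{Tr}_1\big[(\mathbb I\pm H)(\rho^{\mathsf T}\otimes\mathbb I)\big]$$
have positive semidefinite Choi matrices, so they are completely positive. With $\chi=\chi(j,j')$,
$$\langle i',j'|\Omega_\chi(\Pi_{ij}^{\mathsf T})|i',j'\rangle=1+\chi\operatorname{Tr}\big[H(\Pi_{ij}\otimes\Pi_{i'j'})\big]=1+f(i,j,j',i').$$

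*Evaluating piece by piece.* Start in $|0,0\rangle$. For each contribution $(\Delta i,\Delta j)$ to the left indices, apply the diagonal phase $\omega^{-y\Delta i-y^2\Delta j}$. At the boundary the state is $\Pi_{ij}^{\mathsf T}$. Apply $\Omega_\chi$, apply the same kind of phases for the right indices, and finally project on $|0,0\rangle$.

The sign $\chi$ is not yet known at the boundary. We therefore sum over both guesses, store the guess and the running product of signs in two classical bits, and assign weight zero at the end if they disagree. The total width is at most $4|\mathcal X|^Bq$. ∎

### 2. Joining the tables

**Lemma 8.** *Each $F_\mu$ can be written as $F_\mu(u)=\operatorname{Tr}[E\,\Psi_u(\rho)]$, with $E,\rho\ge0$ and time-independent completely positive maps $\Psi_x$. This can be done*

- *for $F_{1/2}$, with one Kraus operator per symbol, in dimension $\lesssim\epsilon^{-\alpha/2}$;*
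- *for $F_1$, with nonnegative matrices, in dimension $\lesssim\epsilon^{-\alpha/2}$;*
- *for $F_1$, with general maps, in dimension $\lesssim\epsilon^{-\max\{\alpha/4,\beta/2\}}$.*

*Proof.* Consider a finite directed graph in which each edge carries a function on words of one fixed length between $1$ and $K$. Given representations of these functions, form the direct sum of all their intermediate spaces and of one dimension for each vertex. For each symbol, add the edge matrices in the linear case, or collect their Kraus operators in the quantum case. This represents the sum over paths by time-independent maps. The dimension is at most the number of vertices plus $K$ times the sum of the widths.

We also tensor with a register that holds the last $B$ symbols, initially zeros. It supplies the factor $g_B(t)^\mu$ at each step. It also lets us permit entry to an edge only in a specified context $b$. This costs a factor $\lesssim1$, and it remains to find graphs whose path sums equal $\hat Z$.

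For $\mu=\frac12$, use one vertex. Give it a loop of weight $1$ on single symbols, and a loop $w(\cdot|b)\mathbf 1_{\mathcal T}$ for each context $b$ and each kept class of length at least two. The path sum obeys the recursion for $\hat Z$. We obtain matrices with $F_{1/2}(u)=|\langle e|M_u|\psi\rangle|^2$. There are $\lesssim1$ loops, so Lemma 7(a) and Eq. (B3) give the stated dimension.

For $\mu=1$, the weights must be made positive. Put $\lambda=1-1/K$ and $\zeta=K^{-3}$. Use vertices $0,\dots,K$, with three kinds of edge leaving each vertex $a$:

1. a single symbol, with weight $\lambda$, leading to $\min\{a+1,K\}$;
2. a word $u$ with $2\le|u|\le K$, with weight $\zeta+\hat w(u|b)$, leading to $0$;
3. a single symbol, leading to $0$, with weight $1-\lambda-\zeta\sum_{\ell=2}^{\min\{a+1,K\}}\lambda^{1-\ell}$.

All these weights are positive for large $K$, by Eq. (C2) and $\lambda^{1-\ell}\le e$.

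Start at vertex $0$. Let $Y_t$ be the weight of the paths that read $x_1\cdots x_t$ and end at $0$. The weight of those ending at any vertex is $W_t=\sum_{a\ge0}\lambda^aY_{t-a}$, where $Y_t=W_t=0$ for $t<0$. For $t\ge1$, edges of the third kind contribute to $Y_t$ the amount
$$(1-\lambda)W_{t-1}-\zeta\sum_{\ell=2}^K\sum_{a\ge\ell-1}\lambda^{a+1-\ell}Y_{t-1-a}=(1-\lambda)W_{t-1}-\zeta\sum_{\ell=2}^KW_{t-\ell}.$$
Edges of the second kind contribute $\sum_{\ell=2}^K(\zeta+\hat w_\ell(t))W_{t-\ell}$. The terms in $\zeta$ cancel, so
$$W_t=\lambda W_{t-1}+Y_t=W_{t-1}+\sum_\ell\hat w_\ell(t)W_{t-\ell}.$$
Since $W_0=1$, we have $W_t=\hat Z_t$.

Split the edges of the second kind by context and class, which leaves $\lesssim1$ edges. On a discarded class the weight is $\zeta\mathbf 1_{\mathcal T}$, of width $\lesssim1$. On a kept class it is $\zeta(\mathbf 1_{\mathcal T}+f)$, where $|f|\le e^2K^{-1}\theta^\ell\le\theta^\ell$. Lemma 7 with $\delta=\theta^\ell$, together with Eq. (B3), gives the two remaining bounds. ∎

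### 3. Restoring completeness

**Lemma 9.** *Suppose $F(u)=\operatorname{Tr}[E\,\Psi_u(\rho)]$ is quasi-multiplicative, with growth rate $\Lambda$. Then there is a model of no larger dimension for which $\hat P(u)/(e^{-\Lambda|u|}F(u))$ lies between two positive numbers. It is unitary if each $\Psi_x$ has one Kraus operator, and an HMM if the representation is nonnegative.*

*Proof.* In this proof, constants may depend on $F$ and its representation. Restrict to the span of the supports of the operators $\Psi_u(\rho)$, which is invariant under all Kraus operators. For $0<z<e^{-\Lambda}$, define
$$S(z)=\sum_vz^{|v|}F(v),\qquad V_z=S(z)^{-1}\sum_vz^{|v|}\Psi_v^*(E).$$
Quasi-multiplicativity gives $\operatorname{Tr}[V_z\Psi_u(\rho)]\asymp F(u)$, uniformly in $u$ and $z$. Finitely many of the $\Psi_u(\rho)$ sum to a positive definite operator. Hence the series for $V_z$ converges and is bounded uniformly in $z$. Moreover,
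$$z\sum_x\Psi_x^*(V_z)=V_z-E/S(z).$$
As $z\uparrow e^{-\Lambda}$ we have $S(z)\to\infty$. A limit point $V\ge0$ therefore satisfies
$$\sum_x\Psi_x^*(V)=e^\Lambda V,\qquad\operatorname{Tr}[V\Psi_u(\rho)]\asymp F(u).$$

The first identity shows that every Kraus operator $M$ preserves $\ker V$. On the support of $V$, replace $M$ by $A=e^{-\Lambda/2}V^{1/2}MV^{-1/2}$. These operators satisfy the completeness relation, and $AV^{1/2}=e^{-\Lambda/2}V^{1/2}M$. With initial state proportional to $V^{1/2}\rho V^{1/2}$, they generate
$$\hat P(u)=e^{-\Lambda|u|}\operatorname{Tr}[V\Psi_u(\rho)]\big/\operatorname{Tr}[V\rho].$$
The number of Kraus operators is unchanged. In the nonnegative case $V$ is diagonal, so the model is classical. ∎

*Proof of Theorem 2.* Lemma 3 gives the predictive model. Lemmas 8 and 9 give the other three with the stated dimensions, and Lemma 6 shows that their distortions are $\lesssim\epsilon$. ∎

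In particular, such models exist. Applying Theorem 2 with target $\epsilon^{1+\eta}$, for arbitrary fixed $\eta>0$, proves the upper bounds in Theorem 1.

The unitary model also has an encoding of infinite pasts. For $|u|=t\ge2K$, each coordinate of $M_u|\psi\rangle/\sqrt{F_{1/2}(u)}$ is a function of the last $2K$ symbols times a ratio $\hat Z_{t-j}/\hat Z_t$ with $j\le K$. By the first paragraph of the proof of Lemma 6, this vector converges as $u$ is extended into the past. Its image under $V^{1/2}$ has norm bounded below. The normalized limit is therefore a pure state determined by the past, and it updates through the model's Kraus operators. Starting from it changes word probabilities by bounded factors, so the distortion is the same.

## Appendix E: Lower bounds

Let $P$ be the process perturbed as in Eq. (2), with kernel $g$. For $u\in\mathcal X^k$, write
$$\log\frac{g(1|0^\infty u)}{g(0|0^\infty u)}=\tau_u+\delta_k\xi_u .$$
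The threshold $\tau_u$ depends only on the starting process and on signs attached to words of other lengths.

Put $\bar u=0^{\lceil\sqrt k\rceil}u$ and $n=|\bar u|+1$. A function $Q$ on $\mathcal X^n$ *decodes* a set $\mathcal W\subseteq\mathcal X^k$ if
$$\operatorname{sign}\big[Q(\bar u1)-e^{\tau_u}Q(\bar u0)\big]=\xi_u$$
for at least three quarters of the words $u\in\mathcal W$.

A *$(d,R)$-chain* is a function $\operatorname{Tr}[\Psi^{(n)}_{x_n}\circ\cdots\circ\Psi^{(1)}_{x_1}(\rho)]$, where each map is completely positive in dimension $d$ and has at most $R$ Kraus operators. The maps may depend on time and need not be normalized.

**Lemma 10.** *Let $k$ be sufficiently large, and let $\mathcal W\subseteq\mathcal X^k$ consist of $N$ words, each of probability at least $p$. Suppose a model of dimension $d$ has distortion at most $\epsilon$, where*
$$0<\epsilon\le Np\,\theta^{2k}e^{-k^{2/3}}. \tag{E1}$$
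*Then, for a suitable initial state, its law on $n$ symbols decodes $\mathcal W$. So does some $(d,R)$-chain with $R=\lceil k^4\theta^{-2k}\rceil$.*

*Proof.* The KL divergence is non-decreasing in the word length. Hence, for some integer $r\ge1$, the divergence on $rn$ symbols is at most $2rn\epsilon$. Apply the chain rule to the $r$ blocks. Let $\rho$ be the model's conditional memory state at the start of a block, averaged over blocks and over histories drawn from $P$. This state is diagonal if the model is classical. Let $Q$ be the model's law on $n$ symbols from $\rho$. By stationarity and joint convexity, the divergence of $P$ from $Q$ is at most $2n\epsilon$.

The chain rule and Pinsker's inequality now give
$$\sum_{u\in\mathcal W}P(\bar u)\,\|P(\cdot|\bar u)-Q(\cdot|\bar u)\|_1^2\le4n\epsilon .$$
We have $P(\bar u)\ge pe^{-C\sqrt k}$. By Eq. (E1), the mean of these squared norms over $\mathcal W$ is at most
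$$4n\,\theta^{2k}e^{C\sqrt k-k^{2/3}}=o(\delta_k^2).$$
Also, $P(\cdot|\bar u)$ is within $C\theta^{k+\sqrt k}=o(\delta_k)$ of $g(\cdot|0^\infty u)$, whose entries are bounded below. Therefore
$$\Big|\log\frac{Q(\bar u1)}{Q(\bar u0)}-\tau_u-\delta_k\xi_u\Big|\le\frac{\delta_k}2 \tag{E2}$$
for at least seven eighths of the words. This proves the first claim.

For the second, replace the Kraus operators $A_i$ of each $\Phi_x$ by the $R$ operators
$$R^{-1/2}\sum_iz_{ji}A_i,\qquad j=1,\dots,R.$$
The $z_{ji}$ are standard complex Gaussians, drawn independently for each time and symbol. Call the resulting chain $\tilde Q$.

Fix a word and all the maps except the one at a given time. Then $\tilde Q$ is an average of $R$ independent copies of a form $z^\dagger Az$ with $A\ge0$. The mean of this form is $\operatorname{Tr}A$, which is the value obtained with the original map at that time. Its variance is $\operatorname{Tr}A^2\le(\operatorname{Tr}A)^2$. Averaging over the $n$ times in turn gives, for every word,
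$$\mathbb E\tilde Q=Q,\qquad\mathbb E\tilde Q^2\le(1+1/R)^nQ^2 .$$
The relative variance is thus at most $2n/R=o(\delta_k^2)$. By Chebyshev's inequality, some realization changes the logarithm in Eq. (E2) by less than $\delta_k/2$ for at least seven eighths of the words. That realization decodes $\mathcal W$. ∎

Assign *size* $d$ to a predictive model, $d^2$ to an HMM or unitary model, $d^4$ to an open model, and $nRd^2$ to a $(d,R)$-chain.

**Lemma 11.** *The following holds with probability one. Let $\mathcal W_0\subseteq\mathcal X^{k_0}$ be any set of $N_0\ge2$ words. Let $\mathcal W=\mathcal W_0^j$ be its $j$-fold concatenation, so that $k=jk_0$ and $N=N_0^j$. For all sufficiently large $j$, no model or chain of size at most $N/k^2$ decodes $\mathcal W$, from any initial state.*

*Proof.* Fix $\mathcal W_0$ and $j$. Condition on the signs at all lengths other than $k$. This fixes the thresholds $\tau_u$ and leaves the $\xi_u$, $u\in\mathcal W$, independent and fair.

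In each family, $Q(\bar u1)-e^{\tau_u}Q(\bar u0)$ is a real polynomial of degree at most $2n+1$ in at most $CN/k^2$ real parameters. The parameters are the entries of the initial state and of the transition, Kraus or Choi matrices. For predictive models, we first choose one of the $d^{|\mathcal X|d}$ update rules.

Warren's theorem [25] states that $N$ real polynomials of degree at most $r$ in $\nu\le N$ variables have at most $(8erN/\nu)^\nu$ sign patterns. Here $\log N\le Ck$. Summing over the families, the update rules and the values $d,R\le N$ therefore gives at most $e^{CN/k}$ patterns for large $j$.

By Hoeffding's inequality, a fixed pattern agrees with the random signs in three quarters of the positions with probability at most $e^{-N/8}$. The bound $e^{CN/k-N/8}$ is summable in $j$. The Borel–Cantelli lemma completes the proof, since there are only countably many sets $\mathcal W_0$. ∎

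*Proof of the lower bounds in Theorem 1.* Fix signs for which Lemma 11 holds. That lemma covers all sets $\mathcal W_0$ at once, so we may choose $\mathcal W_0$ depending on $P$.

For large $k_0$, divide $\mathcal X^{k_0}$ into at most $Ck_0$ sets according to the value of $\lfloor-\log P(u)\rfloor$. Let $\mathcal W_0$ be the set contributing most to the first sum in Eq. (A2). Let $p_0$ be the infimum of $P(u|\overleftarrow x)$ over $u\in\mathcal W_0$ and all pasts, and put
$$\eta_0=N_0\,p_0\,\theta^{2k_0}\le\theta^{2k_0}.$$
Since $p_0\asymp P(u)$ on $\mathcal W_0$, Eq. (A2) gives $N_0^{1-s_\alpha}\eta_0^{s_\alpha}\ge c/k_0$. Hence
$$\frac{\log N_0}{\log(1/\eta_0)}\ge\alpha-\frac{C\log k_0}{k_0}, \tag{E3}$$
and in particular $N_0\ge2$.

Given a small $\epsilon$, let $j$ be the largest integer with $\epsilon\le\eta_0^je^{-(jk_0)^{2/3}}$. Then
$$j=(1+o(1))\frac{\log(1/\epsilon)}{\log(1/\eta_0)} .$$
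Every word in $\mathcal W_0^j$ has probability at least $p_0^j$, so Eq. (E1) holds. By Lemmas 10 and 11, every model with distortion at most $\epsilon$ has size greater than $N_0^j/k^2$. Let $\epsilon\to0$ and then $k_0\to\infty$. Eq. (E3) gives
$$d_{\rm pred},\quad d_{\rm hmm}^2,\quad d_{\rm unit}^2,\quad d_{\rm open}^4\ \ge\ \epsilon^{-\alpha+o(1)}.$$
A model with $R$ Kraus operators per symbol is itself a $(d,R)$-chain, so the same argument proves Eq. (5).

Finally, suppose $\beta>0$. Choose $\mathcal W_0$ instead as the set contributing most to the second sum in Eq. (A2). Then $(N_0\theta^{2k_0})^{1-s_\beta}\eta_0^{s_\beta}\ge c/k_0$, so
$$\frac{\log(N_0\theta^{2k_0})}{\log(1/\eta_0)}\ge\beta-\frac{C\log k_0}{k_0},$$
and again $N_0\ge2$. Choose $j$ as before. An open model with distortion at most $\epsilon$ yields the chain of Lemma 10, and Lemma 11 forces $nRd^2>N_0^j/k^2$. Since $R=\lceil k^4\theta^{-2k}\rceil$,
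$$d^2\ge c\,k^{-7}\big(N_0\theta^{2k_0}\big)^j .$$
Letting $\epsilon\to0$ and then $k_0\to\infty$ gives $d_{\rm open}\ge\epsilon^{-\beta/2+o(1)}$. This completes the proof of Theorem 1. ∎
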